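# How Many Humans Does It Take to Certify a Superhuman Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is more accurate than people is hard to evaluate, because people supply the test labels. Xu, Walder and Xu certify such a classifier from agreement statistics, by assuming that it behaves well on the items the annotators get wrong. We ask what $K$ annotators per item can certify when nothing is assumed about the classifier. We suppose that annotators are independent given the item, and that no wrong label has a majority in the annotator population. If annotators are right with probability at least $(1+\gamma)/2$ on every item, then the number needed to certify that a near-perfect model beats the average annotator is exactly
$$1+\left\lceil \frac{\log(1+\sqrt2)}{\operatorname{artanh}\sqrt\gamma}\right\rceil .$$
This has order $\gamma^{-1/2}$, whereas reliable majority labels need order $\gamma^{-2}$. On binary tasks, $K>2+1/\gamma$ annotators can even certify that the model beats a committee of $2K-3$ people, and no method can guarantee $2K-1$. We also determine, up to absolute constants, how the number of annotators depends on the model's error and on the size of the test set. Better models need fewer humans to certify them.

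## 1 Introduction

Claims of superhuman performance are easy to check in games, where the rules name the winner. In classification the correct label, or *oracle*, is often unobserved. Benchmarks replace it by the majority vote of a few annotators, and by that measure no model can beat the vote.

Xu, Walder and Xu (2021) proposed a way to compare models and humans against the oracle itself. They bound the average annotator's accuracy from above by $\mathcal U$, the square root of the mean pairwise agreement. They bound the model's accuracy from below by $\mathcal L$, its agreement with the aggregated vote, and they certify when $\mathcal L>\mathcal U$. The second bound assumes that, where the vote is wrong, the model favors the oracle label over any wrong one. This is a hypothesis about the system under examination, on the very items that the examiners cannot grade. The comparison is also only with a single annotator, and leaves open whether the model beats the vote.

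In this paper we put all assumptions on the annotators, and ask how many of them are needed and how far beyond themselves they can certify. Let $\gamma$ be the annotators' margin over one half, as in the abstract. Our theory gives

*i)* the exact number of annotators needed against the average annotator (Theorem 4);

*ii)* the largest committee against which $K$ annotators can certify, which is $2K-3$ once $K>2+1/\gamma$ (Theorem 5);

*iii)* matching finite sample bounds (Theorem 6). Suppose the model's error is at most $\rho$ times the human error, and an annotator is expected to make at least $n$ mistakes on the test set. The number of annotators needed is then of order
$$\frac1{\sqrt\gamma}+\frac1{\gamma\lambda}+\frac1{\gamma^2\lambda^2\log n},\qquad \lambda=\min\{\log(1/\rho),\log n\}.$$

The smallest cases are rules that can be applied by hand. For example, a binary classifier beats the majority vote of three annotators if two of them dissent from it more than seven times as often as all three do.

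## 2 Related Work

Resnick et al. (2021) compare classifiers with panels of raters, using the same item-dependent response model as we do. They show that scoring against a finite panel can misrank classifiers when an objective truth is unobserved. Calderon, Reichart and Dror (2025) test whether a model can replace an annotator, with the remaining annotators as the reference. We keep the oracle as the reference, as Xu, Walder and Xu do. Our assumptions on the annotators are stronger than their positive correlation condition, and in exchange we make none on the model.

Our data form a binomial mixture (Tian, Kong and Valiant 2017; Vinayak et al. 2019). Bounding a functional of a mixture by polynomials, and proving impossibility by matching moments, are classical methods (Karlin and Studden 1966). Liu (2026a) uses them to obtain sharp bounds on voting accuracy from two graded votes. Liu (2026b) shows that $K$ votes identify the accuracy of committees of size at most $K$, and in general of no larger one. We show that one-sided certification reaches almost twice as far.

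The closest quantitative results are those of Zhang and Amini (2026) and Lin et al. (2026), who estimate the mass of a binomial mixture above one half. With $N$ items and $K$ votes, Lin et al. prove that the minimax resolution around this threshold is
$$h=(K\min\{K,\log(eN)\})^{-1/2},$$
which is never finer than $1/K$. At constant human error, Theorem 6 shows that certification has resolution $h/\min\{K,\lambda\}$. This agrees with theirs for constant $\rho$ and improves to $1/K^2$ for very accurate models and large test sets. Their lower bound does not apply, because an accurate model puts almost all the mass on one side of the threshold.

That one-sidedness helps was shown for Gaussian means by Carpentier et al. (2021), who use Chebyshev polynomials to estimate the smallest mean at rate $\log^{-3/2}N$. Their rate is the Gaussian counterpart of our third term at $\rho=0$. To our knowledge, the exact threshold, the committee theorem and the joint dependence on $\gamma$, $\rho$ and $N$ are new.

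## 3 Certification Theory

### 3.1 Problem Statement

An *instance* is a joint law of an oracle label $\ell_\star$, a model label $\ell_{\mathcal M}$, and a probability vector $\pi$ on a finite set of at least two labels. The vector $\pi$ describes the answers of the annotator population on the item. Given $(\ell_\star,\ell_{\mathcal M},\pi)$, the annotations $\ell_1,\ell_2,\dots$ are independent draws from $\pi$. We assume that, almost surely,
$$\pi(c)\le \tfrac12\quad\text{for every }c\ne\ell_\star. \tag{1}$$
The model may depend on $\ell_\star$ and $\pi$ in any way, but it does not see the votes drawn for the test.

Let $R_{\mathcal M}=\mathbb P(\ell_{\mathcal M}\ne\ell_\star)$. For odd $m$, let $H_m$ be the error of the majority vote of $m$ annotators, so that $H_1$ is the error of the average annotator. For $m\ge3$ we consider only binary tasks. An instance has *margin* $\gamma\in(0,1)$ if $\pi(\ell_\star)\ge(1+\gamma)/2$ almost surely. This is Massart's noise condition.

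**Definition 1.** A *certifier* observes $N$ independent copies of $(\ell_{\mathcal M},\ell_1,\dots,\ell_K)$, where $K\geq1$. Fix $m$.

- It is *sound* if it certifies with probability at most $1/4$ on every instance with $R_{\mathcal M}\ge H_m$.
- It is *$(\gamma,\rho,\varepsilon)$-complete* if it certifies with probability at least $3/4$ on every instance with margin $\gamma$, $H_m\ge\varepsilon$ and $R_{\mathcal M}\le\rho H_m$.

Soundness does not involve the margin, so a wrong guess of $\gamma$ cannot invalidate a certificate. Repeating the test on disjoint batches reduces both error probabilities exponentially.

**Definition 2.** We say that $K$ annotators *suffice* for $(\gamma,m)$ if, for every $\varepsilon>0$, there are $\rho>0$ and $N$ for which a sound and $(\gamma,\rho,\varepsilon)$-complete certifier exists. The least such $K$ is $K_\infty(\gamma,m)$.

Logarithms are natural. We write $\|P\|$ for the maximum of $|P|$ on $[-1,1]$. A signed measure $\sigma=\sigma^+-\sigma^-$ has total variation norm $\|\sigma\|$.

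### 3.2 A Lower Bound for the Model's Advantage

Let $t=1-\pi(\ell_{\mathcal M})$ be the probability that an annotator dissents from the model on a given item, and let $z=1-2t$. We use $t$ and $z$ interchangeably through this relation. Put $a_i=1$ if $\ell_i=\ell_{\mathcal M}$, and $a_i=-1$ otherwise. Given $z$, the signs $a_i$ are independent with mean $z$.

For a polynomial $P$ of degree at most $k$, define $\widehat P(a_1,\dots,a_k)$ by replacing each power $z^r$ with the average of all products of $r$ distinct signs. Its conditional mean is $P(z)$. The first $K$ moments of $z$ are therefore observable.

Let $b_m(t)=\mathbb P(\mathrm{Bin}(m,t)>m/2)$, so that $b_1(t)=t$. Let $s(z)=1$ for $z>0$ and $s(z)=-1$ for $z\le0$.

**Theorem 1 (Advantage Lower Bound).** *Every instance satisfies*
$$H_m-R_{\mathcal M}\ge\mathbb E[s(z)\,b_m(t)]. \tag{2}$$
*Every probability measure $\mu$ on $[-1,1]$ is the law of $z$ in a binary instance $I(\mu)$ that attains equality. The law of the data from $I(\mu)$ depends only on the first $K$ moments of $\mu$.*

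*Proof.* An item on which the model is right contributes $b_m(t)$ to $H_m-R_{\mathcal M}$. If the model is wrong, then $z\le0$ by (1), and the contribution is minus the probability that the committee is right. That probability is $\pi(\ell_\star)\le t$ for $m=1$, and it is $b_m(t)$ on binary tasks. This gives (2).

For $I(\mu)$, draw $z\sim\mu$ and an independent uniform binary label $\ell_{\mathcal M}$. Let $\ell_\star=\ell_{\mathcal M}$ exactly when $z>0$, and put $\pi(\ell_{\mathcal M})=(1+z)/2$. Then (1) holds and (2) is an equality. The probability of each pattern of signs is the mean of a polynomial in $z$ of degree $K$. ∎

**Corollary 2 (Two Simple Rules).**

*(a) If $\ell_\star$ is a most likely answer under $\pi$, then for any number of classes*
$$H_1-R_{\mathcal M}\ge 2\,\mathbb P(\ell_1\ne\ell_2)-3\,\mathbb P(\ell_1\ne\ell_{\mathcal M}).$$

*(b) On a binary task, let $p_i$ be the probability that exactly $i$ of three annotators dissent from the model. Then $H_3-R_{\mathcal M}\ge p_2-7p_3$.*

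*Proof.* (a) Let $u$ be the average of the indicator vectors of $\ell_\star$ and $\ell_{\mathcal M}$. On a given item, the left side minus the right side is
$$\mathbf 1\{\ell_{\mathcal M}=\ell_\star\}+1+2\|\pi\|_2^2-\pi(\ell_\star)-3\pi(\ell_{\mathcal M})=2\|\pi-u\|_2^2+\pi(\ell_\star)-\pi(\ell_{\mathcal M})\ge0.$$

(b) We have $p_2-7p_3=\mathbb E[3t^2-10t^3]$. This polynomial is at most $b_3(t)=3t^2-2t^3$ on $[0,1]$, and at most $-b_3(t)$ for $t\ge1/2$. Apply (2). ∎

### 3.3 The Exact Number of Annotators

Call two probability measures $\mu_0,\mu_1$ on $[-1,1]$ a *confusable pair* for $(K,\gamma,m)$ if their first $K$ moments agree and
$$\mu_1([\gamma,1])=1,\qquad \mu_1\ne\delta_1,\qquad \int s\,b_m\,d\mu_0\le0 .$$

**Lemma 3 (Confusable Pairs).** *$K$ annotators suffice for $(\gamma,m)$ if and only if there is no confusable pair.*

*Proof.* Given a pair, $I(\mu_1)$ has margin $\gamma$ and $R_{\mathcal M}=0<H_m$, while $I(\mu_0)$ has $R_{\mathcal M}\ge H_m$. The two instances produce data with the same law. So no certifier exists when $\varepsilon$ is the value of $H_m$ in $I(\mu_1)$.

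Suppose there is no pair, and fix $\varepsilon$. The laws on $[\gamma,1]$ with $\int b_m\,d\mu\ge\varepsilon$ form a weakly compact set. So do the laws with $\int s\,b_m\,d\mu\le0$, because $s\,b_m$ is bounded and lower semicontinuous. Their moment vectors form disjoint compact subsets of $\mathbb R^K$, which are a positive distance apart.

Estimate the moments, and certify if the estimate is closer to the first set. By (2), for large $N$ this test is sound. It also certifies with probability at least $7/8$ whenever $R_{\mathcal M}=0$, $H_m\ge\varepsilon$ and the margin is $\gamma$. Now take $\rho=1/(8N)$. A model with error at most $\rho$ agrees with the oracle on all $N$ items with probability at least $7/8$, which gives completeness. ∎

Let $T_k$ be the Chebyshev polynomial of degree $k$. The map $x_\gamma(z)=(1+\gamma-2z)/(1-\gamma)$ is decreasing and sends $[\gamma,1]$ onto $[-1,1]$. Put
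$$\tau_k(\gamma)=T_k(x_\gamma(0))=\cosh\left(2k\operatorname{artanh}\sqrt\gamma\right).$$
For $k\ge1$ there are $k+1$ points of $[\gamma,1]$ where $|T_k\circ x_\gamma|=1$. We call them *nodes*, and $z=1$ is one of them. Lagrange interpolation gives a signed measure $\sigma$ on the nodes such that
$$\int P\,d\sigma=P(0)\ \text{ whenever }\deg P\le k,\qquad \|\sigma\|=\tau_k(\gamma). \tag{3}$$
For the norm, take $P=T_k\circ x_\gamma$. Its values at the nodes alternate in sign, and so do the weights, since $0$ lies outside $[\gamma,1]$.

**Theorem 4 (Exact Number of Annotators).** *For any number of classes,*
$$K_\infty(\gamma,1)=1+\left\lceil \frac{\log(1+\sqrt2)}{\operatorname{artanh}\sqrt\gamma}\right\rceil .$$

*Proof.* Let $k=K-1$ and $\tau=\tau_k(\gamma)$. Since $\cosh(2\log(1+\sqrt2))=3$, we must show that a confusable pair exists exactly when $\tau<3$.

Suppose $\tau<3$. If $k\ge1$, move the node at $1$ slightly to the left and interpolate again. By continuity, the resulting $\sigma$ lives on $[\gamma,1)$, reproduces $P(0)$, and has $\|\sigma\|<3$. If $k=0$, take $\sigma=\delta_\gamma$. As $\sigma$ has total mass one, $\|\sigma^-\|<1$.

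For small $c>0$, form the measures $c\,t^{-1}\sigma^+$ and $c\,t^{-1}(\delta_0+\sigma^-)$. Complete them to probability measures $\mu_1$ and $\mu_0$ by adding mass at $z=1$, where $t=0$. These give the same integrals to $t,t^2,\dots,t^K$, and
$$\int s\,t\,d\mu_0=c\,(\|\sigma^-\|-1)<0 .$$
So they are confusable.

Suppose $\tau\ge3$ and that a confusable pair exists. Let $\nu_i$ be $t\mu_i$, normalized to mass one. The first $k$ moments of $\nu_0$ and $\nu_1$ agree, neither has an atom at $1$, and $\nu_0([-1,0])\ge1/2$. The polynomial
$$P=\frac{1+T_k\circ x_\gamma}{1+\tau}$$
is nonnegative on $[-1,1]$, equals $1$ at $0$, and exceeds $1$ on $[-1,0)$. Hence
$$\frac12\le\nu_0([-1,0])\le\int P\,d\nu_0=\int P\,d\nu_1\le\frac2{1+\tau}\le\frac12 .$$
Equality holds throughout. It follows that $\nu_1$ lives on the nodes, and that $\nu_0$ lives on the nodes and $0$, with $\nu_0(\{0\})=1/2$. Neither charges the node $1$. Thus $\nu_1-\nu_0$ is a nonzero measure on at most $k+1$ points that annihilates all polynomials of degree at most $k$. This is impossible. ∎

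### 3.4 Outperforming a Committee

We next compare the model with the majority vote of a committee, which may be larger than the panel that grades it.

**Theorem 5 (Largest Certifiable Committee).** *On binary tasks, for $m=2j-1\ge3$,*
$$j+1\le K_\infty(\gamma,m)\le j-1+K_\infty(\gamma,1).$$
*The left inequality is an equality if $\gamma\ge1/2$ or $\gamma(j-1)>1$. In particular, $K$ annotators never suffice for $m\ge2K-1$, and they suffice for $m=2K-3$ whenever $K>2+1/\gamma$.*

*Proof.* **Upper bounds.** The binomial tail $b_m(t)$ is proportional to
$$\int_0^t(u(1-u))^{j-1}du=t^j\int_0^1\big(v(1-tv)\big)^{j-1}dv .$$
Substitute $1-tv=\frac{2-v}2\left(1+\frac{zv}{2-v}\right)$ and use $b_m(1/2)=1/2$. This gives
$$b_m(t)=2^{j-1}t^j\,W(z),\qquad W(z)=\mathbb E\left(1+\frac{zV}{2-V}\right)^{j-1},$$
where $V$ has density proportional to $(v(2-v))^{j-1}$ on $[0,1]$.

The function $W$ is increasing on $[-1,1]$ with $W(0)=1$, so $s\,b_m\ge2^{j-1}s\,t^j$. Given a confusable pair for $(K,\gamma,m)$ with $K\ge j$, multiply both measures by $t^{j-1}$ and normalize. The result is a confusable pair for $(K-j+1,\gamma,1)$. This proves the right inequality. It also settles the case $\gamma\ge1/2$, where $K_\infty(\gamma,1)=2$.

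The density of $V$ is increasing, so $\mathbb EV\ge1/2$, and Jensen's inequality gives $\mathbb E[V/(2-V)]\ge1/3$. For $0\le z\le1$, a second use of Jensen's inequality gives
$$W(z)\ge(1+z/3)^{j-1}\ge(4/3)^{(j-1)z}\ge(j-1)z-1 .$$
The last step holds because the minimum of $(4/3)^y-y$ is $(1+\log\log\frac43)/\log\frac43>-0.86$. For $z\le0$ we have $(j-1)z-1\le-1\le-W(z)$. Therefore
$$F=2^{j-1}t^j\big((j-1)z-1\big)$$
has degree $j+1$ and satisfies $F\le s\,b_m$ on $[-1,1]$. If $\gamma(j-1)>1$, then $F>0$ on $[\gamma,1)$ and $F=0$ at $z=1$. A confusable pair with $K=j+1$ would have $0<\int F\,d\mu_1=\int F\,d\mu_0\le0$, so none exists.

**Lower bound.** We construct a confusable pair for $K=j$, writing measures in the coordinate $t$. Put $t_\gamma=(1-\gamma)/2$ and
$$\theta=t_\gamma^{-j}\delta_{t_\gamma}-2^j\delta_{1/2},$$
so that $\int t^j\,d\theta=0$. Let $L_1,\dots,L_{j+1}$ be the Lagrange basis for the points $1,\dots,j+1$. For small $\eta>0$, let $\sigma_\eta$ give weight $\int L_i(t/\eta)\,d\theta$ to the point $i\eta$. Then $\sigma_\eta$ and $\theta$ have the same moments of orders $0,\dots,j$.

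The leading term of each $L_i(t/\eta)$ integrates to zero, so the weights are $O(\eta^{1-j})$. Since $b_m(t)=O(t^j)$, we get $\int b_m\,d|\sigma_\eta|=O(\eta)$. The positive measures
$$t_\gamma^{-j}\delta_{t_\gamma}+\sigma_\eta^-\qquad\text{and}\qquad2^j\delta_{1/2}+\sigma_\eta^+$$
have the same mass and the same first $j$ moments. For small $\eta$ the first lives on $(0,t_\gamma]$, and the second integrates $s\,b_m$ to $-2^{j-1}+O(\eta)<0$. After normalization they are confusable. ∎

### 3.5 Finite Sample Analysis

We return to $m=1$ and any number of classes. Let $K_N(\gamma,\rho,\varepsilon)$ be the least $K$ for which a sound and $(\gamma,\rho,\varepsilon)$-complete certifier with $N$ items exists.

**Theorem 6 (Sample Number of Annotators).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $0<\gamma\le1/2$, $0\le\rho\le1/8$, $0<\varepsilon\le1/4$ and $n=N\varepsilon\ge n_0$. Put $\lambda=\min\{\log(1/\rho),\log n\}$ and*
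$$\Psi=\frac1{\sqrt\gamma}+\frac1{\gamma\lambda}+\frac1{\gamma^2\lambda^2\log n}.$$
*Then $c\,\Psi\le K_N(\gamma,\rho,\varepsilon)\le C\,\Psi$.*

The proof uses three lemmas, which are proved in Appendix A. Call a polynomial $P$ a *$\gamma$-barrier* if $P\ge0$ on $[-1,1]$, $P\ge1$ on $[-1,0]$, and $P\le1/8$ on $[\gamma,1]$. An accurate model rarely produces a negative $z$, so it can afford a barrier that is very large there. The first lemma converts this height into a lower degree.

**Lemma 7 (Degree and Height of Barriers).**

*(a) There is a $\gamma$-barrier of degree at most $44/\gamma$ with $\|P\|\le2$.*

*(b) For every integer $q\ge3$ there is a $\gamma$-barrier of degree at most $\max\{4/\sqrt\gamma,\ 28/(\gamma q)\}$ with $\|P\|\le e^{5q}$.*

Variance bounds of the next type are known (Vinayak et al. 2019; Zhang and Amini 2026). We prove the form that we need.

**Lemma 8 (Second Moment).** *If $P$ has degree $d\le k$, then $\mathbb E[\widehat P(a_1,\dots,a_k)^2\mid z]\le\|P\|^2\exp(e^2d^2/k)$.*

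The third lemma is a converse to the first.

**Lemma 9 (Nearly One-Sided Extrapolation).** *Let $d\ge1$ be an integer, $0\le\beta\le1/2$ and $\Lambda=\log(2/\beta)\in(1,\infty]$. Let $g>0$ satisfy $g\,d\min\{d,\Lambda\}\le1/16$. Then there is a signed measure $\sigma$ on $[-1,-g]\cup[g,1]$ with*
$$\int P\,d\sigma=P(0)\ \text{ whenever }\deg P\le d,\qquad\|\sigma\|\le3,\qquad|\sigma|([-1,-g])\le3\beta .$$

The upper bound in Theorem 6 is attained by the following procedure.

**Algorithm 1 (Dissent Audit).** Fix a $\gamma$-barrier $P$ of degree at most $K-1$.

- Call an item *disputed* if $\ell_K\ne\ell_{\mathcal M}$.
- Take the first $J=\lfloor n/2\rfloor$ disputed items, and refuse if there are fewer.
- Certify if the average of $\widehat P(a_1,\dots,a_{K-1})$ over these items is at most $7/16$.

*Proof of Theorem 6.* **Upper bound.** If $\lambda<60$, take $P$ from Lemma 7(a). Otherwise take it from Lemma 7(b) with $q=\lfloor\lambda/20\rfloor$, so that $\|P\|\le e^{\lambda/4}$. In both cases
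$$\rho\|P\|\le\tfrac14,\qquad\|P\|^2\le\sqrt n,\qquad d:=\deg P=O\left(\frac1{\sqrt\gamma}+\frac1{\gamma\lambda}\right).$$
Put $K=1+\lceil\max\{d,\ 4e^2d^2/\log n\}\rceil$. Since $\lambda\le\log n$, we have $K=O(\Psi)$. By Lemma 8, the conditional second moment of $\widehat P$ is at most $n^{3/4}$.

If $\mathbb Et=0$, the algorithm never certifies. Otherwise extend the sample to an infinite sequence. Its disputed items are independent, and on them the law $\nu$ of $z$ is the original law reweighted by $t$. Given $z$, the other $K-1$ signs are still independent with mean $z$. Each score therefore has mean $\int P\,d\nu$.

If $R_{\mathcal M}\ge H_1$, then (2) gives $\nu([-1,0])\ge1/2$, so this mean is at least $1/2$.

On an instance covered by completeness, $\pi(\ell_{\mathcal M})\le\pi(\ell_\star)$, so $\mathbb Et\ge H_1\ge\varepsilon$. Also $z<\gamma$ only where the model is wrong, so $\nu([-1,\gamma))\le R_{\mathcal M}/\mathbb Et\le\rho$. The mean is then at most $1/8+\rho\|P\|\le3/8$. By Chebyshev's inequality, fewer than $J$ of the first $N$ items are disputed with probability at most $4/n$.

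In either case, the average of $J$ scores differs from its mean by $1/16$ or more with probability at most $256\,n^{3/4}/J$. For large $n_0$ both error probabilities are below $1/4$.

**Lower bound.** Let $K\le c\,\Psi$, and set
$$d=\min\{K,\lceil\log8n\rceil\},\qquad w=\sqrt{\frac d{e^3K}}\le\frac12,\qquad g=\frac\gamma w,\qquad\beta=\frac\rho{12}.$$
We have $d\le3\log n$ and $\Lambda=\log(24/\rho)\le3\log(1/\rho)$. Hence
$$g\,d\min\{d,\Lambda\}=e^{3/2}\gamma\sqrt{Kd}\,\min\{d,\Lambda\}\le e^{3/2}\min\left\{\gamma K^2,\ 3\gamma K\lambda,\ 6\gamma\lambda\sqrt{K\log n}\right\}.$$
Now $K$ is at most $3c$ times one of the three terms of $\Psi$. The corresponding entry of the minimum is at most $9c^2$, $9c$ or $6\sqrt{3c}$. So Lemma 9 applies when $c$ is small.

Rescale its measure $\sigma$ by $z\mapsto wz$, so that it lives on $\gamma\le|z|\le w$. Since $\sigma$ has total mass one, $\|\sigma^+\|=1+\|\sigma^-\|\in[1,2]$. Define
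$$\nu_1=\frac{\sigma^+}{\|\sigma^+\|},\qquad\nu_0=\frac{\delta_0+\sigma^-}{\|\sigma^+\|},\qquad\mu_i=(1-4\varepsilon)\delta_1+4\varepsilon\nu_i .$$

The instance $I(\mu_1)$ has margin $\gamma$. An annotator errs with probability at least $1/4$ where $|z|\le w$, so $H_1\ge\varepsilon$. Also $R_{\mathcal M}\le4\varepsilon\cdot3\beta\le\rho H_1$. This instance must be certified.

In $I(\mu_0)$ we have $R_{\mathcal M}\ge H_1$, because $s\,t\le1/2$ everywhere, $s\,t=-1/2$ at $z=0$, and $\nu_0(\{0\})\ge1/2$. This instance must be refused.

It remains to compare the data. Under $\nu_i$, the vector of $K$ signs has density $\sum_{S}\big(\int z^{|S|}d\nu_i\big)\prod_{l\in S}a_l$ with respect to the uniform law, where $S$ ranges over subsets of $\{1,\dots,K\}$. The first $d$ moments of $\nu_0$ and $\nu_1$ agree. By Cauchy–Schwarz and Parseval, the total variation distance $D$ between these two laws satisfies
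$$4D^2\le\sum_{r=d+1}^K\binom Kr(2w^r)^2\le4\sum_{r>d}\left(\frac{eKw^2}r\right)^r\le4\sum_{r>d}e^{-2r}\le e^{-2d}.$$
If $d=K$, the first sum is empty and $D=0$. Otherwise $D\le1/(16n)$. The two samples of $N$ items are thus within total variation distance $4\varepsilon ND\le1/4$. A sound and complete certifier would require distance at least $1/2$. ∎

## 4 Examples and Discussion

We organize the discussion around four research questions (RQ). All numbers are calculated from the formulas above, and we report no experiments on data.

**RQ1: Does the test $\mathcal L>\mathcal U$ need its assumption on the model?** Yes. Take a binary task with $K=11$. On 3% of the items the annotators split evenly and the model is wrong. On the rest, each annotator errs with probability $0.01$ and the model is right. The annotators satisfy (1) and are positively correlated. We find $\mathcal L>0.9849$ and $\mathcal U<0.9844$, so the model passes. Yet $R_{\mathcal M}=0.03$ exceeds $H_1=0.0247$. The theorem of Xu, Walder and Xu is not contradicted, since this model violates its hypothesis.

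**RQ2: How many annotators are saved?** In $I(\delta_\gamma)$ the model is perfect. The laws of the votes under the two oracle labels have Bhattacharyya coefficient $(1-\gamma^2)^{K/2}$, and hence total variation distance at most $\gamma\sqrt K$. Every aggregation rule therefore has $\mathcal L\le(1+\gamma\sqrt K)/2$, while $\mathcal U\ge1/\sqrt2$. So $\mathcal L>\mathcal U$ requires $K>(\sqrt2-1)^2/\gamma^2$, even with unlimited items. Table 1 compares this with Theorem 4.

| Annotators in Theorem 4 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| Threshold on per-item human accuracy | 58.6% | 54.1% | 52.4% | 50.5% |
| Annotators needed for $\mathcal L>\mathcal U$ at that threshold | ≥ 6 | ≥ 26 | ≥ 78 | ≥ 1890 |

*Table 1: Certifying a near-perfect model against the average annotator, with unlimited items.*

The saving is paid for in test items. By Theorem 6, using only $O(\gamma^{-1/2})$ annotators requires both $n$ and $1/\rho$ to be exponential in $\gamma^{-1/2}$. When both are fixed powers of $1/\gamma$, the optimal number of annotators has order $\gamma^{-2}/\log^3(1/\gamma)$.

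**RQ3: Can a benchmark show that a model beats its own gold labels?** Yes. Suppose three annotators each err with probability $0.1$ on every item of a binary task, and the model is perfect. Corollary 2(b) certifies an advantage of $0.020$ over their majority vote, against a true advantage of $0.028$. With $10{,}000$ items, the estimate of $p_2-7p_3$ has standard error below $0.003$.

By Theorem 5, five annotators suffice against their own vote when per-item accuracy is at least 58.6%. They suffice against a committee of seven when it exceeds $2/3$.

**RQ4: What if the population is sometimes wrong?** Suppose (1) fails on a fraction $\zeta$ of the items. The proof of Theorem 1 changes only where the model is wrong and $t<1/2$, and there it loses at most $2b_m(t)\le1$. So (2) holds after subtracting $\zeta$ from its right side. The value of $\zeta$ cannot be learned from votes alone.

## 5 Conclusions

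We determined how many annotators are needed to certify a classifier about which nothing is assumed. The results give *i)* the exact number against the average annotator, *ii)* the limit $2K-3$ on the size of a committee that can be certifiably beaten, and *iii)* the optimal trade-off between annotators, test items and model error.

The committee theorem covers binary tasks and gives no sample rate. It gives only upper and lower bounds when $\gamma<1/2$ and $3\le m\le1+2/\gamma$. We have not optimized the constants in Theorem 6, or treated models whose error is close to the human error.

## Broader Impact

Certificates that assume nothing about the model are suited to audits in which the developer is not trusted. They still rely on the annotators. Raters who confer, test votes that leak into training, and misconceptions shared by most of the population all violate our assumptions. The certificates also need the individual votes, so we encourage benchmarks to release them along with the majority label.

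## References

- Calderon, N.; Reichart, R.; and Dror, R. 2025. The Alternative Annotator Test for LLM-as-a-Judge. arXiv:2501.10970.
- Carpentier, A.; Delattre, S.; Roquain, E.; and Verzelen, N. 2021. Estimating Minimum Effect with Outlier Selection. *Annals of Statistics*. arXiv:1809.08330.
- DeVore, R. A.; and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.
- Karlin, S.; and Studden, W. J. 1966. *Tchebycheff Systems*. Interscience.
- Lin, W.; He, R.; Liang, P.; and Chen, J. 2026. Estimating Majority-Vote Accuracy and Other Threshold Metrics from Few Answers: Minimax Rates. arXiv:2612.48663.
- Liu, Y. 2026a. Two Calls, Two Moments, and the Vote-Accuracy Curve of Repeated LLM Inference. arXiv:2605.03379.
- Liu, Y. 2026b. When Can Voting Help, Hurt, or Change Course? Exact Structure of Binary Test-Time Aggregation. arXiv:2605.05592.
- Resnick, P.; Kong, Y.; Schoenebeck, G.; and Weninger, T. 2021. Principled Evaluation with Human Labels: One Rater at a Time and Rater Equivalence. arXiv:2106.01254, revised version.
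- Tian, K.; Kong, W.; and Valiant, G. 2017. Learning Populations of Parameters. *NeurIPS*.
- Vinayak, R. K.; Kong, W.; Valiant, G.; and Kakade, S. 2019. Maximum Likelihood Estimation for Learning Populations of Parameters. *ICML*.
- Xu, Q.; Walder, C.; and Xu, C. 2021. Humanly Certifying Superhuman Classifiers. arXiv:2109.07867; *ICLR* 2023.
- Zhang, Z.; and Amini, A. A. 2026. Two Sample Sizes in Test-Time LLM Ensembling: Buffered ERM and Minimax Theory. arXiv:2610.21363.

## A Proof Details

We use two inequalities of Bernstein for a polynomial $P$ of degree at most $d$ (DeVore and Lorentz 1993, Chapter 4):

- $|P'(z)|\le d\|P\|/\sqrt{1-z^2}$ on $(-1,1)$;
- $|P|\le(u+\sqrt{1+u^2})^d\|P\|\le e^{du}\|P\|$ on and inside the ellipse with foci $\pm1$ and semi-minor axis $u$.

For $z\in(-1,1)$, this ellipse contains the disc of radius $u\sqrt{1-z^2}$ about $z$. Indeed, by Cauchy–Schwarz their support functions satisfy $z\cos\psi+u\sqrt{1-z^2}\le\sqrt{\cos^2\psi+u^2}$. Thus, for complex $y$,
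$$|P(y)|\le e^{du}\|P\|\quad\text{whenever }|y-z|\le u\sqrt{1-z^2}. \tag{4}$$

**Proof of Lemma 7.** For odd $r$, put
$$A_r(z)=\frac1Z\int_0^z\frac{T_r(u)^2}{u^2}\,du,\qquad Z=\int_0^1\frac{T_r(u)^2}{u^2}\,du .$$
This is an odd increasing polynomial of degree $2r-1$ with $A_r(1)=1$. The quantity $|T_r(u)|=|\sin(r\arcsin u)|$ is at most $\min\{1,ru\}$ on $[0,1]$, and at least $2ru/\pi$ on $[0,1/r]$. Hence $4r/\pi^2\le Z\le2r$, and for $0<z\le1$,
$$A_r(z)\ge\tfrac15\min\{rz,1\},\qquad1-A_r(z)\le\frac{\pi^2}{4rz}. \tag{5}$$
For (a), take $P=1-A_r$ with $r$ odd in $[20/\gamma,22/\gamma]$, and note that $\pi^2/80<1/8$.

For (b), define for each integer $p\ge2$
$$Q_p(z)=\left(\frac{T_p(x_{1/p^2}(z))}{\tau_p(1/p^2)}\right)^2 .$$
The denominator $\tau_p(1/p^2)$ is at least $\cosh2>3$, so $Q_p$ is a $p^{-2}$-barrier of degree $2p$. On $[-1,1]$ the argument of $T_p$ lies in $[-1,13/3]$, so $\|Q_p\|\le(26/3)^{2p}\le e^{5p}$.

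If $q^2\gamma\ge1$, take $P=Q_p$ with $p=\lceil\gamma^{-1/2}\rceil\le q$. Its degree is at most $4/\sqrt\gamma$.

Otherwise choose an odd $r$ in $[5/(\gamma q^2),7/(\gamma q^2)]$ and take $P=Q_q\circ A_r$. The map $A_r$ sends $[-1,0]$ and $[0,1]$ into themselves. By (5) and $q\ge3$, it sends $[\gamma,1]$ into $[q^{-2},1]$. So $P$ is a $\gamma$-barrier with $\|P\|\le e^{5q}$ and degree at most $4qr\le28/(\gamma q)$. ∎

**Proof of Lemma 8.** Fix $z$. If $|z|=1$ or $d=0$, then $\widehat P=P(z)$, so assume otherwise. Let $Y_l$ be the average of all products of $l$ distinct variables among $a_1-z,\dots,a_k-z$, with $Y_0=1$. Expanding each product of signs about $z$ gives
$$\widehat P=\sum_{l=0}^d\frac{P^{(l)}(z)}{l!}\,Y_l .$$
The $Y_l$ are orthogonal, with $\mathbb EY_l^2=(1-z^2)^l/\binom kl$. For $l\ge1$, Cauchy's estimate and (4) with $u=l/d$ give
$$\frac{|P^{(l)}(z)|}{l!}\,(1-z^2)^{l/2}\le\left(\frac{ed}l\right)^l\|P\| .$$
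Using $\binom kl\ge(k/l)^l$ and $l^l\ge l!$, we obtain
$$\mathbb E\widehat P^2\le\|P\|^2\sum_{l\ge0}\frac{(e^2d^2/k)^l}{l!}=\|P\|^2\exp(e^2d^2/k).\qquad∎$$

**Proof of Lemma 9.** If $\Lambda\ge d$, then $\sqrt g\le1/(4d)$. The measure in (3), with $k=d$ and $\gamma=g$, lives on $[g,1]$ and has norm $\tau_d(g)\le\cosh(4d\sqrt g)\le\cosh1<3$.

Suppose $\Lambda<d$, so that $\beta>0$ and $gd\Lambda\le1/16$. Give the real continuous functions on $[-1,-g]\cup[g,1]$ the norm
$$\max\Big\{\max_{[g,1]}|f|,\ \ \beta\max_{[-1,-g]}|f|\Big\}.$$
The dual norm of a measure is $|\sigma|([g,1])+\beta^{-1}|\sigma|([-1,-g])$. By the Hahn–Banach and Riesz representation theorems, it suffices to show that $|P(0)|\le3$ for every $P$ of degree at most $d$ with $|P|\le1$ on $[g,1]$ and $|P|\le1/\beta$ on $[-1,-g]$.

On $[-g,g]$ we have $|P'|\le2d\|P\|$, so $\|P\|\le1/\beta+2gd\|P\|$. Since $gd\le1/16$, this gives $\|P\|\le2/\beta=e^\Lambda$.

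Put $f(y)=P(g+y^2)$ and $r_0=\sqrt{\Lambda/(4d)}\le1/2$. On the real segment $[-r_0,r_0]$ we have $|f|\le1$. On the disc $|y|\le r_0$, inequality (4) with $z=g$ and $u=2r_0^2$ gives $|f|\le e^{3\Lambda/2}$.

The function
$$\omega(y)=\frac2\pi\arg\frac{r_0+y}{r_0-y}$$
is bounded and harmonic in the upper half-disc. It equals $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|f|$ therefore gives $\log|f|\le\frac32\Lambda\,\omega$.

The point $i\sqrt g$ lies in the half-disc, because $g\le1/(16d\Lambda)<r_0^2$. Since $f(i\sqrt g)=P(0)$,
$$\log|P(0)|\le\frac{3\Lambda}2\cdot\frac4\pi\arctan\frac{\sqrt g}{r_0}\le\frac{12}\pi\sqrt{gd\Lambda}\le\frac3\pi<\log3 .\qquad∎$$
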